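\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}
\title{An Elementary Proof of the Threshold Theorem for Opinion-Behavior Coupling in Heterogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether a sustainable behavior persists in a heterogeneous population depends on the feedback between adoption and opinions. Alutto, Bellotti, Dabbene and Ravazzi gave a threshold theorem for a mobility-weighted model of this feedback. We give a short, self-contained proof under two conditions that the original argument also uses and that cannot be dropped: the state space is invariant, and the reversion rate and the adoption-free opinions are positive. One matrix recursion yields all claims on the adoption-free equilibrium, and the intermediate value theorem yields the adoption-diffused one. The last claim of the theorem, stability under a small-gain condition, holds vacuously, because we show that this condition is never met. We therefore add a separate result. If adoption and dismissal probabilities always sum to at most one, and adopters at equilibrium exceed the dissatisfied by an explicit margin in every community, then the adoption-diffused equilibrium is asymptotically stable and attracts every trajectory with nonzero initial adoption.
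\end{abstract}

\section{Introduction}
A new technology, such as the electric vehicle, spreads by imitation, is abandoned by disappointed users, and changes public opinion as it becomes visible. Diffusion models \cite{Bass} and opinion models \cite{FJ} each describe part of this process. Once they are coupled, the first question is under which conditions adoption survives.

In \cite{XuIshii}, the authors study this question for a discrete-time network epidemic coupled with opinions. The works \cite{MPC,Companion} adapt that framework to adoption, with a dissatisfied compartment and Friedkin-Johnsen opinions. In \cite{Source}, Alutto, Bellotti, Dabbene and Ravazzi replace the physical network by mobility-weighted mixing. Their main result \cite[Theorem~1]{Source} describes the equilibria through an opinion-dependent reproduction number.

The proof in \cite{Source} uses a different tool for each claim. The local statements come from linearization. Global extinction comes from a Perron-Frobenius eigenvector and an auxiliary error system for the dissatisfied. Existence of an equilibrium with positive adoption is referred to \cite[Theorem~2]{Companion}, which follows \cite{XuIshii} in constructing an invariant convex set for an auxiliary system and applying Brouwer's theorem. Stability of that equilibrium is treated by a small-gain estimate with a $2\times2$ matrix $G$. We are not aware of another proof.

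More direct methods are classical for epidemics without opinions. Comparison with a positive linear system goes back at least to \cite{LY}. When the contact matrix has rank one, the threshold is an explicit sum \cite{DHM} and endemic states solve a scalar self-consistency equation, see \cite{PSV} and, for the Susceptible-Infected-Recovered-Susceptible (SIRS) model, \cite{LTY}. For the continuous-time SIRS model on a general connected network, \cite{GattiComo} proves existence, uniqueness and local stability of the endemic state above the threshold.

\subsection{Our contribution}
We show that linear comparison and scalar self-consistency are enough for the coupled model. Adoption and opinions are driven by the \emph{same} scalar, the mobility-weighted adoption level. Once it is fixed, the equilibrium equations can be solved explicitly. The resulting proof of \cite[Theorem~1]{Source} needs no linearization, Perron-Frobenius theorem, Brouwer theorem or auxiliary system. We make explicit two conditions on which \cite{Source} relies, namely invariance of the state space and positivity of the reversion rate and of the adoption-free opinions. We show that the theorem is false if either is removed.

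A single test vector shows that $\rho(G)\ge1$ always holds, so the stability claim under $\rho(G)<1$ is true but empty. Theorem~\ref{th:global} obtains the intended conclusion, including convergence from every state with nonzero adoption, from a bound on the rates and a margin of adopters over dissatisfied. It is not needed for the proof of the original theorem. A different sufficient condition, for a related model, is stated in \cite[Theorem~2]{Companion}. An example shows that, in contrast with \cite{GattiComo}, being above the threshold does not imply stability.

\subsection{Outline}
Section~\ref{sec:model} recalls the model and states the results. Section~\ref{sec:hyp} examines the hypotheses, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\subsection{Notation}
Inequalities between vectors or matrices, strict or not, hold in every entry. We write $\one$ and $\zero$ for the vectors of ones and zeros, $\circ$ for the entrywise product, $\|\cdot\|$ for the $l_\infty$-norm and its induced norm, and $\rho$ for the spectral radius. A superscript $+$ denotes the value at the next time step.

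We use the following textbook facts on nonnegative square matrices $A$. The map $A\mapsto\rho(A)$ is continuous and nondecreasing, and $\rho(A)^t\le\|A^t\|=\|A^t\one\|$. If $\rho(A)<1$, then $(I-A)^{-1}=\sum_{t\ge0}A^t$ is nonnegative, and every solution of $y(t+1)=Ay(t)+o(1)$ tends to $\zero$.

\section{Model description and analysis}\label{sec:model}
In this section, we recall the model of \cite{Source}. There are $n$ communities, and community $i$ has mobility index $m_i>0$ and population share $f_i>0$.

\subsection{Adoption dynamics}
Let $a_i$, $d_i$ and $s_i=1-a_i-d_i$ be the fractions of adopters, dissatisfied and susceptibles in community $i$, and let $x_i$ be its opinion. For a weight vector $h>\zero$, set
\[
z:=h^Ta,\qquad \kappa:=h^T\one .
\]
The compartments evolve according to
\begin{equation}\label{eq:adoption}
\begin{aligned}
a_i^+&=(1-\delta_i)a_i+\beta m_ix_is_iz,\\
d_i^+&=(1-\gamma x_i)d_i+\delta_ia_i,
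\end{aligned}
\end{equation}
with adoption rate $\beta\in[0,1]$, reversion rate $\gamma\in[0,1)$ and dismissal rates $\delta_i\in[0,1]$.

Let $c=1/(m^Tf)$. The choice $h=cm$ gives exactly the vector model for which \cite[Theorem~1]{Source} is stated. In the componentwise equations of \cite{Source} the compartments sum to $f_i$ instead, and dividing them by $f_i$ gives $h=c\,f\circ m$. We allow any $h>\zero$ in order to cover both.

\subsection{Opinion dynamics}
Let $W\in\R^{n\times n}$ be the nonnegative weight matrix of the social graph. Let $\alpha,\lambda,\xi\ge\zero$ satisfy $\alpha+\lambda+\xi=\one$, and put $\Lambda=\diag(\lambda)$. Opinions obey
\begin{equation}\label{eq:opinion}
x^+=\alpha\circ u+\Lambda Wx+z\xi,
\end{equation}
where $u\in[0,1]^n$ is the vector of predispositions. In \cite{Source}, $u=x(0)$. To speak of stability, we keep $u$ fixed and let the initial state vary, which includes the case $x(0)=u$.

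\subsection{Coupled adoption-opinion model}
The state space of \eqref{eq:adoption}-\eqref{eq:opinion} is
\[
\Omega:=\{(a,d,x)\in[0,1]^{3n}:\ a+d\le\one\},
\]
and stability is understood relative to $\Omega$.

\begin{assumption}\label{ass:one}
(i) From every node, the social graph has a path, possibly of length zero, to a node $j$ with $\lambda_j<1$.

(ii) $\beta\kappa m\le\one$ and $\Lambda W\one+\kappa\xi\le\lambda+\xi$.
\end{assumption}

Part (i) is implied by \cite[Assumption~1]{Source}. Part (ii) holds, for instance, if $W$ is row-stochastic, $\kappa=1$ and $\beta m\le\one$. By the next result, it is equivalent to the invariance that \cite[Proposition~1]{Source} asserts without proof.

\begin{proposition}\label{prop:inv}
The set $\Omega$ is forward invariant for every $u\in[0,1]^n$ if and only if Assumption~\ref{ass:one}(ii) holds. Under Assumption~\ref{ass:one}, trajectories in $\Omega$ satisfy
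\[
x(t)\le\bar x:=\alpha\circ u+\lambda+\xi\qquad(t\ge1).
\]
Moreover, $\|\Lambda W\|\le1$, $\rho(\Lambda W)<1$, and the nonnegative vectors
\[
x^*:=(I-\Lambda W)^{-1}(\alpha\circ u),\qquad v:=(I-\Lambda W)^{-1}\xi
\]
satisfy $x^*+\kappa v\le\one$.
\end{proposition}

The proof in \cite{Source} divides by $\gamma x_i(t)$ and needs it to stay away from zero as $x(t)\to x^*$. We state this as a hypothesis.

\begin{assumption}\label{ass:two}
$\gamma>0$ and $x^*>\zero$.
\end{assumption}

\subsection{Equilibrium points and stability analysis}
With $\Delta=\diag(\delta)$, define
\[
K(y):=I-\Delta+\beta(m\circ y)h^T .
\]
For $y\ge\zero$ this matrix is nonnegative and nondecreasing in $y$, and the adopters satisfy
\begin{equation}\label{eq:key}
a^+=K(x\circ s)\,a .
\end{equation}
The reproduction numbers of \cite{Source} are $R_0^A(x):=\rho(K(x))$ and $R_{0,\max}^A:=R_0^A(\bar x)$.

An equilibrium $E^\dag=(a^\dag,d^\dag,x^\dag)\in\Omega$ is \emph{adoption-diffused} if $a^\dag>\zero$. We write $s^\dag$ and $z^\dag$ for its values of $s$ and $z$. To such an equilibrium, \cite{Source} associates $\mathcal B^\dag:=\beta z^\dag\diag(m\circ x(t))$ and
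\begin{gather}
\varphi:=\max_{a,d,x\in[0,1]^n}\big\|K(x\circ(\one-a-d))-\mathcal B^\dag\big\|,\label{eq:phi}\\
G:=\begin{bmatrix}\varphi&\psi\\ \psi&\eta\end{bmatrix},\nonumber
\end{gather}
where $\psi=(\min_i\delta_i\,\sup_t\|\mathcal B^\dag\|)^{1/2}$ and $\eta=1-\gamma\inf_t\|x(t)\|$. Our argument allows any vector of $[0,1]^n$ in place of $x(t)$ in $\mathcal B^\dag$, including $x^\dag$ or the maximization variable $x$.

The following is \cite[Theorem~1]{Source}, with its last claim sharpened.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:one} and~\ref{ass:two} hold.
\begin{enumerate}
\item[(i)] The adoption-free state $E^*=(\zero,\zero,x^*)$ is an equilibrium of \eqref{eq:adoption}-\eqref{eq:opinion}. It is
\begin{itemize}
\item[(a)] locally asymptotically stable if $R_0^A(x^*)<1$,
\item[(b)] unstable if $R_0^A(x^*)>1$,
\item[(c)] globally asymptotically stable if $R_{0,\max}^A<1$.
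\end{itemize}
\item[(ii)] If $R_0^A(x^*)>1$, an adoption-diffused equilibrium exists. Every such equilibrium has $\rho(G)\ge1$. In particular, the claim that $\rho(G)<1$ implies its asymptotic stability for any nonzero initial condition holds vacuously.
\end{enumerate}
\end{theorem}

The next result replaces $\rho(G)<1$ by hypotheses that can be satisfied.

\begin{theorem}\label{th:global}
Let Assumptions~\ref{ass:one} and~\ref{ass:two} hold, with $R_0^A(x^*)>1$ and $\delta+\beta\kappa m\le\one$. If an adoption-diffused equilibrium satisfies
\begin{equation}\label{eq:margin}
a_i^\dag-d_i^\dag>1-\frac{x_i^*}{x_i^\dag}\qquad\text{for all }i,
\end{equation}
then it is locally asymptotically stable and attracts every trajectory in $\Omega$ with $a(0)\ne\zero$. Condition \eqref{eq:margin} holds whenever
\begin{equation}\label{eq:small}
\delta_i\Big(\frac2\gamma+\frac{v_i}{\beta m_ix_i^*}\Big)<x_i^*\qquad\text{for all }i.
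\end{equation}
\end{theorem}

The right-hand side of \eqref{eq:margin} is the share of the equilibrium opinion that is due to adoption feedback. Under Assumptions~\ref{ass:one} and~\ref{ass:two}, if $\zero<\beta\kappa m<\one$, the remaining hypotheses of Theorem~\ref{th:global} hold for all sufficiently small dismissal rates.

\section{Role of the hypotheses}\label{sec:hyp}
In this section, we show why the hypotheses are needed and what remains true without them. The proofs of the theorems do not depend on this section.

\subsection{Invariance of the state space}
Take $n=10$ identical communities with $m_i=1$, $f_i=0.1$ and $h=cm=\one$. Let $\lambda_i=0$, $\alpha_i=\xi_i=0.5$, $u_i=0.2$, $\beta=0.01$, $\gamma=0.72$ and $\delta_i=0.08$. Only Assumption~\ref{ass:one}(ii) is violated. We have $\bar x_i=0.6$ and $R_{0,\max}^A=0.98$. Yet $(a_i,d_i,x_i)=(0.18,0.02,1)$ is an equilibrium in $\Omega$, since $z=1.8$ and all three flows in \eqref{eq:adoption} equal $0.0144$. Thus (c) fails.

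If Assumption~\ref{ass:one}(ii) is replaced by $W\one\le\one$, the proofs of (a) and (b) still apply. Indeed, $\rho(\Lambda W)<1$ and $x^*\le\one$ follow as before, and near $E^*$ the transition probabilities lie in $[0,1]$, so the variables stay nonnegative. The existence proof also applies, except that $x^\dag$ may exceed $\one$. The proof of (c) then covers every trajectory that stays in $\Omega$ with $x(t)\le\bar x$, and $\rho(G)\ge1$ holds at every adoption-diffused equilibrium in $\Omega$ as long as $x(t)\in[0,1]^n$.

\subsection{Positivity}
Lyapunov stability in (a) and instability in (b) are proved without Assumption~\ref{ass:two}. For (c) it is necessary: if $\gamma x_i^*=0$, changing $d_i$ in $E^*$ gives another equilibrium.

For existence in (ii), the exact requirement is that $\gamma(x_i^*+v_i)>0$ whenever $\delta_i>0$. Our construction works under this weaker condition, taking $a_i=1$ and $d_i=0$ when $\delta_i=0$. If the condition fails at $i$, then every equilibrium has $\delta_ia_i=\gamma(x_i^*+zv_i)d_i=0$, so $a_i=0$.

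\subsection{An unstable adoption-diffused equilibrium}
Take $n=1$, $m=h=W=1$, $\lambda=0$, $\alpha=\xi=\beta=0.5$, $u=0.1$, $\gamma=0.04$ and $\delta=0.02$. Then $R_0^A(x^*)=1.005$, and all hypotheses of Theorem~\ref{th:global} hold except \eqref{eq:margin}. For $z>0$ the equilibrium equations reduce to $z^2+0.1z-0.02=0$. Hence the only adoption-diffused equilibrium is $(0.1,0.5,0.1)$. Its Jacobian
\[
\begin{bmatrix}0.995&-0.005&0.02\\0.02&0.996&-0.02\\0.5&0&0\end{bmatrix}
\]
has characteristic polynomial
\[
\chi(\mu)=\mu^3-1.991\mu^2+0.98112\mu+D,\quad D=0.00991 .
\]
Since $\chi(-D)=D(0.01888-1.991D-D^2)<0<\chi(0)$, one root lies in $(-D,0)$. The three roots have product $-D$, so the other two have product greater than $1$. The equilibrium is therefore unstable, and \eqref{eq:margin} cannot simply be omitted.

\section{Conclusion}\label{sec:conclusion}
Under invariance and positivity, the threshold theorem of \cite{Source} follows from the recursion \eqref{eq:key}, one scalar equation and one test vector. Its small-gain condition is never satisfied, but the intended conclusion holds under a bound on the rates and the margin condition \eqref{eq:margin}. We have proved only that this condition is sufficient, and the exact stability region remains to be determined.

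\appendix

\begin{proof}[Proof of Proposition~\ref{prop:inv}]
On $\Omega$ we have $0\le z\le\kappa$. Under Assumption~\ref{ass:one}(ii), the fractions $\beta m_ix_iz$, $\delta_i$ and $\gamma x_i$ that leave the three compartments lie in $[0,1]$, so $s,a,d$ stay nonnegative. Also $\zero\le x^+\le\bar x\le\one$. Conversely, take $u=x=\one$, $d=\zero$ and $a=(1-\varepsilon)\one$. As $\varepsilon\downarrow0$, the inequalities $s^+/\varepsilon\ge\zero$ and $x^+\le\one$ become Assumption~\ref{ass:one}(ii).

The rest is standard (cf.~\cite[Lemma~5]{Frasca}). We have
\[
(I-\Lambda W)\one\ge\alpha+\kappa\xi .
\]
So the row sums of $\Lambda W$ are at most $1$, and less than $1$ where $\lambda_j<1$. On a shortest path to the set of these nodes, all earlier nodes have $\lambda_i=1$, so the path has positive weight in $\Lambda W$. Hence $\|(\Lambda W)^n\|<1$. Multiplying the displayed inequality by $(I-\Lambda W)^{-1}$ gives $x^*+\kappa v\le\one$.
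\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) Equation \eqref{eq:opinion} can be written as
\begin{equation}\label{eq:dev}
x^+-x^*=\Lambda W(x-x^*)+z\xi,
\end{equation}
so $E^*$ is an equilibrium. Moreover,
\begin{equation}\label{eq:conv}
a(t)\to\zero\quad\Longrightarrow\quad(a(t),d(t),x(t))\to E^* .
\end{equation}
Indeed, \eqref{eq:dev} gives $x(t)\to x^*$. Then eventually $0\le d_i^+\le(1-\gamma x_i^*/2)d_i+a_i$, so $d(t)\to\zero$.

(a) Choose $\varepsilon>0$ such that $A:=K(x^*+\varepsilon\one)$ has $\rho(A)<1$. Suppose the state is within $\varepsilon$ of $E^*$ at all times before $t$. By \eqref{eq:key}, $a(\tau)\le A^\tau a(0)$ for $\tau\le t$, so
\[
\textstyle\sum_{\tau\le t}a(\tau)\le S:=(I-A)^{-1}a(0).
\]
Then \eqref{eq:adoption} gives $d(t)\le d(0)+S$, and \eqref{eq:dev} gives $\|x(t)-x^*\|\le\|x(0)-x^*\|+h^TS$. Thus the distance from $E^*$ at time $t$ is at most $C$ times the initial one, where $C\ge1$ depends only on $A$ and $h$. If the initial distance is below $\varepsilon/C$, these bounds hold for all $t$ by induction. This proves stability and $a(t)\to\zero$, so \eqref{eq:conv} applies.

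(b) Choose $\theta\in(0,1)$ with $\theta R_0^A(x^*)>1$. On a neighborhood $U$ of $E^*$ in $\Omega$ we have $x\circ s\ge\theta x^*$, hence $K(x\circ s)\ge\theta K(x^*)$. A trajectory with $a(0)\ge\varepsilon\one>\zero$ that stayed in $U$ would satisfy
\[
\|a(t)\|\ge\varepsilon\theta^t\|K(x^*)^t\one\|\ge\varepsilon\big(\theta R_0^A(x^*)\big)^t\to\infty .
\]
So every trajectory with $a(0)>\zero$ leaves $U$, and $E^*$ is unstable.

(c) Proposition~\ref{prop:inv}, applied to the constant trajectory $E^*$, gives $x^*\le\bar x$. Hence $E^*$ is stable by (a). Every trajectory satisfies $a(t)\le K(\bar x)^{t-1}a(1)\to\zero$, and \eqref{eq:conv} applies.

\smallskip
(ii) Note that $\beta>0$, since $R_0^A(x^*)>1$. Treat $z\in(0,\kappa]$ as a parameter. The opinions are stationary exactly when $x=x^*+zv$, a positive vector in $[0,1]^n$. The compartments are stationary exactly when
\begin{equation}\label{eq:balance}
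\beta m_ix_is_iz=\delta_ia_i=\gamma x_id_i .
\end{equation}
This says that $s_i,a_i,d_i$ are proportional to $\delta_i/(\beta m_iz)$, $x_i$, $\delta_i/\gamma$. As they sum to $1$,
\begin{equation}\label{eq:ahat}
a_i=\hat a_i(z):=\frac{x_i^*+zv_i}{x_i^*+zv_i+\frac{\delta_i}{\gamma}+\frac{\delta_i}{\beta m_iz}}\in(0,1].
\end{equation}
This point of $\Omega$ is an adoption-diffused equilibrium as soon as the continuous function $F(z):=h^T\hat a(z)/z$ equals $1$. Clearly $F(\kappa)\le1$, and
\[
r:=\lim_{z\downarrow0}F(z)=\beta\sum_i\frac{h_im_ix_i^*}{\delta_i},
\]
with $r=\infty$ if some $\delta_i=0$. If $r\le1$, the positive vector $w:=\Delta^{-1}h$ would satisfy
\[
w^TK(x^*)=w^T+(r-1)h^T\le w^T .
\]
The powers of $K(x^*)$ would then be bounded, contradicting $R_0^A(x^*)>1$. So $r>1$, and the intermediate value theorem gives $z^\dag\in(0,\kappa]$ with $F(z^\dag)=1$.

Finally, consider any adoption-diffused equilibrium. Taking $a=d=\zero$ and $x=\one$ in \eqref{eq:phi} gives $\varphi\ge\|N\|$, where $N:=K(\one)-\mathcal B^\dag$. By \eqref{eq:balance},
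\[
(Na^\dag)_i=a_i^\dag+\beta m_iz^\dag\big(1-x_i^\dag s_i^\dag-x_i(t)a_i^\dag\big)\ge a_i^\dag,
\]
because opinions are at most $1$ and $s_i^\dag+a_i^\dag\le1$. Hence $\varphi\ge1$. Since $G$ is real and symmetric, $\rho(G)\ge G_{11}=\varphi\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:global}]
Put $g:=x^\dag-x^*=z^\dag v\ge\zero$ and
\[
\sigma_i:=\frac1{x_i^*}\Big(\frac{\delta_i}\gamma+g_i\frac{s_i^\dag+d_i^\dag}{a_i^\dag}\Big).
\]
By \eqref{eq:balance}, $x_i^*a_i^\dag(1-\sigma_i)=x_i^\dag(a_i^\dag-d_i^\dag)-g_i$. So \eqref{eq:margin} is equivalent to $\sigma:=\max_i\sigma_i<1$. Again by \eqref{eq:balance},
\[
x_i^*\sigma_i=\delta_i\Big(\frac{1+g_i/x_i^\dag}{\gamma}+\frac{v_i}{\beta m_ix_i^\dag}\Big).
\]
As $g_i\le x_i^\dag$ and $x_i^*\le x_i^\dag$, \eqref{eq:small} implies \eqref{eq:margin}.

\emph{Error equations.} Define
\[
p_i:=\frac{a_i-a_i^\dag}{a_i^\dag},\quad q_i:=\frac{d_i-d_i^\dag}{a_i^\dag},\quad y:=x-x^\dag .
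\]
The number $\zeta:=z/z^\dag-1$ is a convex combination of the $p_i$, so $|\zeta|\le\|p\|$. Let $b_i:=\beta m_ix_iz$, which lies in $[0,1-\delta_i]$ by hypothesis. From \eqref{eq:balance} and
\[
x_is_i=x_i^\dag s_i^\dag-x_ia_i^\dag(p_i+q_i)+s_i^\dag y_i
\]
we obtain, whenever $x>\zero$, the exact equations
\begin{align}
y^+&=\Lambda Wy+\zeta z^\dag\xi,\label{eq:y}\\
q_i^+&=(1-\gamma x_i)q_i+\delta_ip_i-\gamma y_id_i^\dag/a_i^\dag,\label{eq:q}\\
p_i^+&=(1-\delta_i-b_i)p_i+\delta_i\zeta+b_i\omega_i,\label{eq:p}
\end{align}
where $\omega_i:=-q_i+y_is_i^\dag/(a_i^\dag x_i)$.

\emph{Attraction.} Let $a(0)\ne\zero$. Since $\beta>0$, all $\delta_i<1$, so $z(t)>0$ for all $t$. Moreover, $z(t)\not\to0$. Otherwise, by \eqref{eq:conv}, the trajectory would eventually stay in $U$ with $x\circ s>\zero$, hence with $a>\zero$, which the proof of Theorem~\ref{th:main}(i)(b) excludes. Also, \eqref{eq:dev} gives $x(t)-x^*\ge(\Lambda W)^t(x(0)-x^*)$, so $\liminf_tx(t)\ge x^*$, as in \cite[Proposition~2]{Companion}. Therefore $\min_ib_i(t)\not\to0$.

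Let $P$, $Q_i$ and $Y_i$ be the upper limits of the bounded sequences $\|p\|$, $|q_i|$ and $|y_i|$. By \eqref{eq:y} and \eqref{eq:q},
\begin{equation}\label{eq:gains}
\begin{aligned}
Y&\le\Lambda WY+Pz^\dag\xi,\\
Q_i&\le(1-\gamma x_i^*)Q_i+\delta_iP+\gamma Y_id_i^\dag/a_i^\dag .
\end{aligned}
\end{equation}
Solving these inequalities in turn gives
\begin{equation}\label{eq:solved}
Y\le Pg,\qquad Q_i+\frac{Y_is_i^\dag}{a_i^\dag x_i^*}\le\sigma P .
\end{equation}
In particular, $\limsup_t|\omega_i|\le\sigma P$. Suppose $P>0$ and fix $L\in(\sigma P,P)$. For large $t$ we have $|\omega_i|\le L$, and \eqref{eq:p} yields
\[
|p_i^+|-L\le(1-b_i)(\|p\|-L).
\]
Thus $e:=\max\{\|p\|-L,0\}$ satisfies $e^+\le(1-\min_ib_i)e$. Since $\min_ib_i(t)\not\to0$, we get $e(t)\to0$, which contradicts $L<P$. Hence $P=0$, and \eqref{eq:solved} gives $Y=Q=\zero$.

\emph{Stability.} By the linearization theorem, it suffices to show that the Jacobian at $E^\dag$ has no eigenvalue $\mu$ with $|\mu|\ge1$. We take moduli in the eigenvalue equation, a device of Krasnoselskii used for epidemics in \cite{HT}. The linearized system is \eqref{eq:y}-\eqref{eq:p} with $x_i$ and $b_i$ frozen at their equilibrium values $x_i^\dag\ge x_i^*$ and $b_i^\dag>0$. Let $(p,q,y)$ be an eigenvector with $|\mu|\ge1$. Then $P:=\|p\|$, $Q_i:=|q_i|$ and $Y_i:=|y_i|$ satisfy \eqref{eq:gains}, hence \eqref{eq:solved}. At an index with $|p_i|=P$, \eqref{eq:p} gives
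\[
P\le(1-b_i^\dag)P+b_i^\dag\sigma P .
\]
So $P=0$, and by \eqref{eq:solved} the eigenvector vanishes, a contradiction.
\end{proof}

\end{document}
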